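\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scap}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Pbb}{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
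\newtheorem{assumption}{Assumption}

\title{The Price of Convexity for Disambiguation of Partial Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial labelling, each input comes with a set of candidate labels. We ask whether a convex loss, on top of any fixed feature map, can learn $m\geq3$ linearly separable classes from such data. The answer changes at ambiguity degree $\eta=1/(m-1)$. Below it, clean labels occur and the raw inputs suffice. Above it, every finite-dimensional feature map on $\R^{3m-2}$ has an instance on which no convex loss can improve on a constant prediction, whose error is at least $1/4$. With margin $e^{-k}$ in dimension $d$, where $\log d\leq k\leq d$, the number of features that is necessary and sufficient is $(ed/k)^{\Theta(k)}$. The lower bounds hold for any corruption process without clean labels, even if it is known up to an arbitrarily small relative error.
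\end{abstract}

\section{Introduction}

An annotator who cannot name the species on a picture can often narrow it down to a few candidates. \emph{Partial labelling} is the problem of learning a classifier from such sets. Its statistical theory rests on the non-ambiguity assumption \cite{Cour2011}: each wrong label is a candidate with probability at most $\eta<1$. Under this assumption empirical risk minimization is consistent \cite{Liu2014}, and Cabannes, Bach and Rudi \cite{Cabannes2021} proved that disambiguation with nearest neighbors converges exponentially fast when classes are separated.

Optimization is less well understood. The same authors observed that an objective favoring deterministic labels cannot be convex in the label distribution, and they turned to a heuristic. Their observation concerns one parametrization. The 0-1 loss is not convex either, and supervised learning gets around this with a surrogate loss. Many surrogates have been designed for partial labels, but to our knowledge the convex ones are only guaranteed to work with an unrestricted model or a prescribed form of corruption. This leaves a basic question. \emph{If classes are linearly separable and labels are non-ambiguous, does some convex loss, possibly on richer features, recover the classifier?}

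We answer it in the setting of Section~\ref{sec:setup}.
\begin{itemize}
\item Section~\ref{sec:algo} gives two convex methods built from classical ingredients. One discards all ambiguous labels, and the other uses polynomial features.
\item Section~\ref{sec:main} contains the main results. Once clean labels can be absent, no finite number of features suffices, even in fixed dimension. With a margin, polynomial features are optimal up to the constant in the exponent. No regularity is assumed on the features.
\item Section~\ref{sec:optim} draws consequences for alternating minimization, for kernels, and for other convex programs.
\end{itemize}
Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:conclusion} lists open problems, and Appendix~\ref{app} contains the proofs.

\section{Convex Surrogates for Partial Labelling}
\label{sec:setup}

Let $\X$ be the unit ball of $\R^d$ and $\Y=\{1,\dots,m\}$ with $m\geq3$. A \emph{linear classifier} is a map $x\mapsto\argmax_y\,\scap{w_y}{x}+b_y$ with $\|w_y\|\leq1$ and $|b_y|\leq1$. It has \emph{margin} $\gamma$ at $x$ if the winning score exceeds all others by at least $\gamma$.

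\begin{definition}[Separable problem]
A distribution $\nu$ of pairs $(X,S)\in\X\times2^\Y$ is a \emph{problem with margin $\gamma>0$ and ambiguity $\eta<1$} if there is a linear classifier $f^*$ such that, almost surely, $f^*$ has margin $\gamma$ at $X$, $f^*(X)\in S$, and
\[
\Pbb(z\in S\mid X)\leq\eta\qquad\text{for all }z\neq f^*(X).
\]
The risk of $f:\X\to\Y$ is $\cR(f)=\Pbb(f(X)\neq f^*(X))$.
\end{definition}

\begin{definition}[Convex method]
A \emph{convex method with $r$ features} consists of a map $\phi:\X\to\R^r$, a loss $L:\R^p\times2^\Y\to\R$ that is convex in its first argument, and a decoding $\dec:\R^p\to\Y$, for some $p$. It minimizes
\[
\cR_L(g)=\E_\nu[L(g(X),S)]\qquad\text{over the functions}\quad g=\Theta\phi+b .
\]
It is \emph{consistent} on $\nu$ if $\cR(\dec\circ g_n)\to0$ for every minimizing sequence $(g_n)$.
\end{definition}

This is consistency within a model, in the sense of Long and Servedio \cite{Long2013}, except that the model need not be the class containing $f^*$. The method may depend on $d$, $m$, $\eta$ and $\gamma$, and it sees infinitely many samples.

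\section{Learning Algorithms}
\label{sec:algo}

Both methods below take $p=m$ and decode by $\argmax$. The first applies the multiclass hinge loss to clean labels and ignores the rest. The second adapts the loss of Lee, Lin and Wahba \cite{Lee2004}. With $\bar g$ the mean of the coordinates of $g$, set
\[
L_1(g,S)=\begin{cases}\max_z\,(\one_{z\neq y}+g_z-g_y)&\text{if }S=\{y\},\\0&\text{otherwise,}\end{cases}
\qquad
L_2(g,S)=\sum_{z\notin S}\max(0,1+g_z-\bar g).
\]

\begin{proposition}[Upper bounds]
\label{prop:upper}
\leavevmode
\begin{enumerate}
\item[(a)] The loss $L_1$ with $\phi(x)=x$ is consistent on every problem with ambiguity $\eta<1/(m-1)$.
\item[(b)] There is a constant $C_m$ such that, for $\gamma\leq1/2$, the loss $L_2$ with the monomials of degree at most $C_m\log(1/\gamma)$ is consistent on every problem with margin $\gamma$, for any $\eta<1$.
\end{enumerate}
\end{proposition}

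The proof, in Appendix~\ref{app:upper}, uses Newman's rational approximation of the sign \cite{Newman1964} as in \cite{Beigel1995,Klivans2008}. The first method does not disambiguate anything. The second does, but its size is superpolynomial as soon as $\gamma\leq1/d$.

\section{Inconsistency Result}
\label{sec:main}

To defeat all convex losses at once, we look for problems on which the features are uncorrelated with the supervision.

\begin{lemma}[Reduction to constants]
\label{lem:jensen}
Let $\nu$ be finitely supported, with $\E[\phi(X)\mid S]=\E[\phi(X)]$. Then $\cR_L(g)\geq\cR_L(\E[g(X)])$ for every convex $L$ and every $g=\Theta\phi+b$.
\end{lemma}
\begin{proof}
Apply Jensen's inequality conditionally on $S$, and use $\E[g(X)\mid S]=\E[g(X)]$.
\end{proof}

On such a problem, constant functions form a minimizing sequence. If a penalty $\lambda\|\Theta\|^2$ with $\lambda>0$ is added, every minimizer is constant.

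\subsection{Assumptions on the corruption}

We give the learner much more information than non-ambiguity. Fix a family $\cS$ of subsets of $\Y$ and a \emph{nominal corruption process} $\tau=(\tau_y)_{y\in\Y}$, where $\tau_y$ is a distribution with support $\{S\in\cS: y\in S\}$.

\begin{assumption}[Non-ambiguity without clean labels]
\label{ass:tau}
Every $S\in\cS$ has at least two elements, and $\eta_\tau:=\max_{z\neq y}\Pbb_{S\sim\tau_y}(z\in S)<1$.
\end{assumption}

One example is \emph{uniform pairs}, where $S$ consists of the true label and one uniformly random wrong label, so that $\eta_\tau=1/(m-1)$. Another is complementary labels \cite{Ishida2017}, where $S$ omits one random wrong label.

\begin{assumption}[Nearly known corruption]
\label{ass:delta}
For a fixed $\delta\in(0,1)$, the conditional distribution $\nu|_x$ of $S$ belongs to $\cE_{f^*(x)}$, where $\cE_y$ is the set of distributions $e$ on $\cS$ with $|e(S)-\tau_y(S)|\leq\delta\,\tau_y(S)$ for all $S$.
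\end{assumption}

We fix $\tau$ satisfying Assumption~\ref{ass:tau}, and write $\cN(\gamma)$ for the problems with margin $\gamma$ that satisfy Assumption~\ref{ass:delta}.

\begin{definition}[Blind spot]
A finitely supported problem $\nu$ is a \emph{blind spot} of $\phi$ if $\E[\phi(X)\mid S]=\E[\phi(X)]$ and every constant classifier has risk at least $(1-\eta_\tau)/2$.
\end{definition}

By Lemma~\ref{lem:jensen}, no convex method built on $\phi$ is consistent on a blind spot of $\phi$.

\subsection{How many features are needed}

\begin{theorem}[No finite number of features suffices]
\label{thm:fixed}
Let $d\geq3m-2$. For every $r$ there is $\gamma>0$ such that every map $\phi:\X\to\R^r$ has a blind spot in $\cN(\gamma)$.
\end{theorem}

The next result gives the exact price under a margin. We write $\one_S$ for the basis vector of $\R^\cS$ indexed by $S$.

\begin{theorem}[Price of convexity]
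\label{thm:margin}
There are $c,C,d_0>0$, depending only on $\tau$ and $\delta$, with the following property. Let $d\geq d_0$ and $\gamma=e^{-k}$ with $\log d\leq k\leq d$, and set $N=(ed/k)^k$.
\begin{enumerate}
\item[(a)] Every map $\phi:\X\to\R^r$ with $r\leq N^c$ has a blind spot in $\cN(\gamma)$.
\item[(b)] Some convex method with at most $N^C$ features is consistent on every problem with margin $\gamma$.
\item[(c)] For every map $\phi$ into the unit ball of a Hilbert space, there is a finitely supported $\nu\in\cN(\gamma)$ with $\|\Cov(\one_S,\phi(X))\|_{\mathrm{HS}}\leq N^{-c}$ on which every constant classifier has risk at least $(1-\eta_\tau)/4$.
\end{enumerate}
\end{theorem}

Thus a convex method needs $d^{\Theta(\log d)}$ features at margin $1/d$, and $2^{\Theta(d)}$ at margin $e^{-d}$. With clean labels, $d$ features suffice in both cases.

\begin{corollary}[Ambiguity threshold]
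\label{cor:threshold}
Let $d\geq3m-2$, and consider all problems with ambiguity $\eta$ and positive margin. If $\eta<1/(m-1)$, a convex method with $d$ features is consistent on all of them. If $\eta>1/(m-1)$, every convex method has, on one of them, a minimizing sequence whose risk stays at least $1/4$.
\end{corollary}
\begin{proof}
The first claim is Proposition~\ref{prop:upper}(a). For the second, apply Theorem~\ref{thm:fixed} and Lemma~\ref{lem:jensen} to uniform pairs, with $\delta$ such that $(1+\delta)/(m-1)\leq\eta$.
\end{proof}

\begin{proof}[Sketch for Theorems~\ref{thm:fixed} and~\ref{thm:margin}]
The lower bounds have three ingredients.
\begin{itemize}
\item \emph{Duality.} If $\phi$ has no blind spot, then for every linear classifier $f$ some affine function of $\phi$ sends each input $x$ to a nonzero point of a certain cone $K_{f(x)}$ (Appendix~\ref{app:cones}).
\item \emph{A parity obstruction.} No polynomial in the scores can do this, because its leading monomial changes sign in a pattern that the cones forbid (Appendix~\ref{app:parity}).
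\item \emph{From features to polynomials.} In fixed dimension, a Ramsey argument extracts a polynomial from arbitrary features (Appendix~\ref{app:fixed}). In high dimension, averaging over a random classifier gives a smooth function of the scores, and the obstruction forces its Taylor coefficients to be tiny (Appendix~\ref{app:margin}).\qedhere
\end{itemize}
\end{proof}

\subsection{Discussion on assumptions}

\paragraph{Can one take $\delta=0$?}
No. For uniform pairs, let $v(S)_z=((m-1)\one_{z\in S}-1)/(m-2)$. This is an unbiased estimate of the one-hot label. The convex loss $\log\sum_ze^{g_z}-\scap{v(S)}{g}$ therefore has the same risk as the supervised logistic loss, and it is consistent with $\phi(x)=x$. This is the usual loss correction \cite{vanRooyen2018}. By Theorem~\ref{thm:fixed}, neither it nor any other convex method tolerates an arbitrarily small input-dependent error on the corruption.

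\paragraph{Are blind spots statistically degenerate?}
They are realizable and non-ambiguous, so non-convex risk minimization over linear classifiers learns them from polynomially many samples \cite{Liu2014}. Being finitely supported, they also satisfy the assumptions under which \cite{Cabannes2021} obtains exponential rates.

\paragraph{What is not covered?}
A blind spot depends on the features, though not on the loss. Features learned from the data are therefore outside our results, and we do not prove hardness for all polynomial-time algorithms.

\section{Optimization Considerations}
\label{sec:optim}

\paragraph{Alternating minimization.}
Many algorithms alternate between imputing a target from $S$ and the current scores, and fitting the model to these targets with a convex loss. Examples are expectation-maximization \cite{Jin2002} and the scheme of \cite{Cabannes2021} with ridge regression weights. Their usual initial targets depend only on $S$. Run such a scheme at the population level on a blind spot, with a ridge penalty on $\Theta$ and a fixed rule for ties. By Lemma~\ref{lem:jensen} the first fit is constant, so the next targets again depend only on $S$. By induction, every iterate is constant.

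\paragraph{Kernels.}
Let $L$ be convex and $1$-Lipschitz in its first argument. The proof of Lemma~\ref{lem:jensen} gives
\[
\cR_L(\Theta\phi+b)\geq\cR_L(\Theta\E[\phi(X)]+b)-\sqrt{\#\cS}\,\|\Theta\|\,\|\Cov(\one_S,\phi(X))\|_{\mathrm{HS}} .
\]
By Theorem~\ref{thm:margin}(c), a bounded kernel needs predictors of norm $\Omega(N^c)$ to improve on constants by a fixed amount.

\paragraph{Other convex programs.}
Suppose that $\theta\in\R^r$ encodes a predictor $f_\theta$ in an arbitrary way, and that each pair $(x,S)$ has a nonnegative convex loss in $\theta$. Call the program \emph{exact} if zero loss on $(x,S)$ implies $f_\theta(x)\in S$, and if each linear classifier $f$ has a parameter $\theta_f$ with zero loss whenever $f(x)\in S$ and $f$ has margin $\gamma$ at $x$. For exact programs, the lower bounds of Theorems~\ref{thm:fixed} and~\ref{thm:margin}(a) apply to $(r+1)\#\cS$. Appendix~\ref{app:exact} gives the reduction, which is in the spirit of \cite{Chornomaz2025}.

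\section{Related Work}
\label{sec:related}

Cour, Sapp and Taskar \cite{Cour2011} introduced the ambiguity degree together with a convex loss, whose analysis needs further conditions and an unrestricted model. The infimum loss \cite{Cabannes2020,Lv2020} needs only non-ambiguity, but it is either minimized as a non-convex objective or estimated non-parametrically. Other methods rely on a model of the corruption \cite{CidSueiro2012,vanRooyen2018,Feng2020}, or on its independence from the input \cite{Fotakis2021}.

Convex losses are known to fail when labels can be \emph{wrong}, on the raw inputs \cite{Long2010,Diakonikolas2019} and, for adversarial noise, on general features \cite{Daniely2014}. Multiclass linear classification with random label noise can even be hard for statistical queries \cite{Diakonikolas2025}. In our setting no annotation is ever wrong, and $f^*$ is compatible with every sample.

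The closest lower bounds concern intersections of two halfspaces. Minsky and Papert \cite{Minsky1969} showed that their threshold degree is unbounded, and Sherstov \cite{Sherstov2013} gave strong quantitative bounds. For arbitrary features, Bun, Mande and Thaler \cite{Bun2019} proved a quasi-polynomial lower bound on sign-rank, and Bun and Juvekar \cite{Bun2026} proved that unbounded-error communication is not closed under intersection. The hard instances for these problems attach one deterministic binary answer to each input. Read as partial labels, they are fully ambiguous, so they do not give Assumption~\ref{ass:delta} or the threshold $1/(m-1)$.

We borrow several tools. The leading monomial argument goes back to \cite{Minsky1969}, and geometric grids of test points are used in \cite{Newman1964,Sherstov2013}. Isotropic rescaling is due to Forster \cite{Forster2002}, and was combined with polynomial obstructions by Razborov and Sherstov \cite{Razborov2010}. Correlation bounds for random projections are standard in statistical query lower bounds \cite{Diakonikolas2017}. Forster's method only gives bounded lower bounds in fixed dimension \cite{Hatami2022}, so Theorem~\ref{thm:fixed} needs another argument. It plays Ramsey homogeneity against finite VC dimension, as is done with indiscernibles in model theory, and ends with the difference operators used for ridge functions in \cite{Diaconis1984}.

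\section{Conclusion}
\label{sec:conclusion}

Above ambiguity $1/(m-1)$, no change of loss and no finite set of fixed features makes disambiguation convex. Under a margin, the cheapest convex formulation is essentially the polynomial one. Three questions remain open.
\begin{itemize}
\item \emph{Learned features.} Is there a polynomial-time algorithm for three classes and $\eta>1/2$? It could not be a convex method in our sense.
\item \emph{Boundary cases.} We do not treat $\eta=1/(m-1)$, nor corruption processes in which only some classes receive clean labels.
\item \emph{Structured outputs.} For ranking by linear scores, a partial order is a convex constraint. Which families of candidate sets allow a convex method for a given structured model?
\end{itemize}

\appendix
\section{Proofs}
\label{app}

\paragraph{Notations.}
Let $q=m-1$ and $\bar\phi=(1,\phi)$. Vectors of $\R^q$ and multi-indices are indexed by $\{2,\dots,m\}$. A vector $u\in\R^q$ stands for the scores $(0,u_2,\dots,u_m)$. For a multi-index $\alpha$, we write $|\alpha|$ for the sum of its entries and $\|\alpha\|$ for its Euclidean norm.

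\subsection{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

(a) Given $X$, the set $S$ is a singleton with probability at least $1-(m-1)\eta>0$. On a singleton, a wrong prediction has loss at least $1$. Hence $\cR_{L_1}(g)\geq(1-(m-1)\eta)\cR(\dec\circ g)$. The scores of $f^*$ divided by $\gamma$ have zero loss, which gives consistency.

(b) The decoded label $z$ satisfies $g_z\geq\bar g$, so $L_2(g,S)\geq\one_{z\notin S}$ and $\cR_{L_2}(g)\geq(1-\eta)\cR(\dec\circ g)$. It remains to find a polynomial with zero loss. Take an integer $\ell$ with $9^\ell>2m$, and set
\[
I=\lceil\log_2(4/\gamma)\rceil,\qquad Q(t)=\prod_{i=0}^I(t+2^{2-i})^{2\ell},\qquad B(t)=\frac{Q(t)}{Q(t)+Q(-t)}\in[0,1].
\]
The denominator is positive on $\R$. For $t\in[\gamma,4]$, one of the numbers $2^{2-i}$ lies in $[t,2t]$, so $Q(-t)\leq9^{-\ell}Q(t)$. Thus $B(t)\geq1-9^{-\ell}$ and $B(-t)\leq9^{-\ell}$.

Let $a_z(x)$ be the scores of $f^*$, and $G_z=\prod_{z'\neq z}B(a_z-a_{z'})$. If $y$ wins with margin $\gamma$, then $G_y\geq1-m9^{-\ell}$ and $G_z\leq9^{-\ell}$ for $z\neq y$. Hence $\bar G-G_z\geq(1-2m9^{-\ell})/m>0$. Multiply $G$ by the product of the $\binom m2$ denominators, which is bounded below on $\X$, and by a large constant. The result is a polynomial of degree at most $m^2\ell(I+1)$ with zero loss. \qed

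\subsection{Cones and duality}
\label{app:cones}

Let $\epsilon_0=\delta\min\{\tau_y(S):y\in S\in\cS\}$ and $A=1+1/\epsilon_0$. Define a probability vector $\omega$ on $\Y$ and a distribution $\pi$ on $\cS$ by
\[
\omega_1=\omega_2,\qquad\omega_{i+1}=\frac{\omega_i}{2A}\quad(i\geq2),\qquad\pi=\sum_y\omega_y\tau_y .
\]
All entries of $\pi$ are positive. Since $\omega_y\leq1/2$,
\begin{equation}
\label{eq:miss}
\Pbb_{S\sim\pi}(y\notin S)\geq(1-\omega_y)(1-\eta_\tau)\geq(1-\eta_\tau)/2\qquad\text{for all }y\in\Y.
\end{equation}
For $p\in\R^\cS$ let $s_y(p)=\scap{\tau_y}{p}$, and define the closed convex cones
\[
K_y=\{p\in\R^\cS:\ \scap{\pi}{p}=0,\ \scap{e}{p}\geq0\text{ for all }e\in\cE_y\}.
\]
If $y\in S$, both $\tau_y\pm\epsilon_0(\one_S-\tau_y)$ belong to $\cE_y$. So $\epsilon_0|p_S-s_y(p)|\leq s_y(p)$ on $K_y$, and
\begin{equation}
\label{eq:pointed}
|p_S|\leq A\,s_y(p)\qquad\text{whenever }p\in K_y\text{ and }y\in S\in\cS.
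\end{equation}

\begin{lemma}[Alternative]
\label{lem:dual}
Let $f$ be a linear classifier with margin $\gamma$ on a finite nonempty set $\X_0$, and let $\phi$ take values in a Hilbert space. Let $t$ be the minimum of $\|\E_\nu[(\one_S-\pi)\otimes\bar\phi(X)]\|_{\mathrm{HS}}$ over all $\nu$ with $X\in\X_0$ and $\nu|_x\in\cE_{f(x)}$. If $t=0$, then $\phi$ has a blind spot in $\cN(\gamma)$ on which $S\sim\pi$. If $t>0$, there is a linear map $\Theta$ into $\R^\cS$ with $\|\Theta\|\leq1+\sqrt{\#\cS}$, $\pi^\top\Theta=0$, and
\begin{equation}
\label{eq:strict}
\scap{e}{\Theta\bar\phi(x)}\geq t\qquad\text{for all }x\in\X_0,\ e\in\cE_{f(x)}.
\end{equation}
In particular $\Theta\bar\phi(x)\in K_{f(x)}$ and $\|\Theta\bar\phi(x)\|\geq t$.
\end{lemma}
\begin{proof}
The tensors $\E_\nu[(\one_S-\pi)\otimes\bar\phi(X)]$ form the convex hull of the tensors $(e-\pi)\otimes\bar\phi(x)$, which is compact. Let $Z$ be its point of least norm.

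If $Z=0$, the constant coordinate of $\bar\phi$ gives $S\sim\pi$, and the other coordinates give $\E[\phi(X)\mid S]=\E[\phi(X)]$. A constant prediction $y$ is wrong whenever $y\notin S$, so \eqref{eq:miss} bounds its risk from below.

If $Z\neq0$, minimality gives $\scap{e-\pi}{Z\bar\phi(x)}\geq t^2$. Take $\Theta=(\mathrm{Id}-\one\pi^\top)Z/t$, where $\one$ is the all-ones vector.
\end{proof}

\subsection{The parity obstruction}
\label{app:parity}

For $\sigma\in\{\pm1\}^q$, let $y(\sigma)$ be the largest $i$ with $\sigma_i=1$, or $1$ if there is none. This is the winning label at any $u$ with signs $\sigma$ and $0<|u_2|<\dots<|u_m|$. Every label is of the form $y(\sigma)$.

\begin{lemma}
\label{lem:parity}
Let $\alpha\in\N^q$ and $p\in\R^\cS$. If $\sigma^\alpha p\in K_{y(\sigma)}$ for all $\sigma$, then $p=0$.
\end{lemma}
\begin{proof}
Let $i$ be the least index with $\alpha_i$ odd, and $i=m+1$ if there is none. Write $s_y=s_y(p)$, so that $\sum_y\omega_ys_y=\scap{\pi}{p}=0$.

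Let $z>i$. Flipping $\sigma_i$ preserves the condition $y(\sigma)=z$ and changes the sign of $\sigma^\alpha$. So $\pm p\in K_z$, and \eqref{eq:pointed} gives $s_z=0$ and $p_S=0$ for all $S\ni z$.

Every $y<i$ equals $y(\sigma)$ for some $\sigma$ with $\sigma_j=-1$ for all $j\geq i$, and all such $\sigma$ have the same value of $\sigma^\alpha$. Replacing $p$ by $-p$ if needed, we have $p\in K_y$, hence $s_y\geq0$, for all $y<i$.
\begin{itemize}
\item If $i=m+1$, then all $s_y$ vanish, and $p=0$ by \eqref{eq:pointed}.
\item If $i=2$, then $p$ is supported on subsets of $\{1,2\}$. There are no singletons, so at most one coordinate is nonzero, and $\scap{\pi}{p}=0$ gives $p=0$.
\item If $3\leq i\leq m$, every $S$ with $p_S\neq0$ contains some $y<i$, because it is not a singleton. By \eqref{eq:pointed}, $\|p\|_\infty\leq A\sum_{y<i}s_y$. Since $|s_i|\leq\|p\|_\infty$,
\[
0=\sum_{y\leq i}\omega_ys_y\geq\sum_{y<i}(\omega_y-A\omega_i)s_y\geq A\omega_i\sum_{y<i}s_y\geq\omega_i\|p\|_\infty .\qedhere
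\]
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}

We use two theorems of Ramsey theory. For a finite alphabet $\mathcal H$, a \emph{$D$-dimensional subspace} of $\mathcal H^M$ is given by disjoint nonempty sets of positions $I_1,\dots,I_D$ and fixed letters at the other positions. It consists of the words that have these fixed letters and are constant on each $I_i$. A \emph{line} is a subspace of dimension one.
\begin{itemize}
\item \emph{Graham--Rothschild} \cite{Graham1971}. Given $\mathcal H$, $D$ and a number of colors, there is $M$ such that every coloring of the lines of $\mathcal H^M$ has a $D$-dimensional subspace all of whose lines have the same color.
\item \emph{Gallai} \cite[Section 2.3]{Graham1990}. For every finite coloring of $\Z^s$ and every finite $V\subset\Z^s$, some set $z^*+tV$, with $z^*\in\Z^s$ and $t\geq1$ an integer, is monochromatic.
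\end{itemize}

It suffices to treat $d=3q+1$. Consider inputs $x=(a,z)$ with $a\in\N$ and $z=(z_0,z_1,z_2)\in(\Q^q)^3$, and view $z$ as the polynomial $z[T]=z_0+Tz_1+T^2z_2$. Consider classifiers $w=(j,b)$, with $j\in\N$ and $b:\Q\to\Q^q$ affine, whose scores are $u=z[j]-b(a)$. Let $K(u)=K_y$, where $y$ is the smallest label with maximal score.

A finite set of inputs can be rescaled into $\X$. It has finitely many such labellings, and each is realized by a linear classifier with positive margin, after ties are broken with small biases. Suppose that the theorem fails for some $r$. By Lemma~\ref{lem:dual}, every finite set of inputs then has a \emph{representation}: a map $\bar\phi$ into $\R^{r+1}$ and matrices $\Theta_w$ such that
\[
F(x,w):=\Theta_w\bar\phi(x)\in K(z[j]-b(a))\setminus\{0\}.
\]

\paragraph{Step 1: a frame in which comparisons depend only on scores.}
A \emph{frame} is a pair $(g,t)$, with $g:\Q\to(\Q^q)^3$ affine and $t\geq1$ an integer. Its row $(a,z)$ is the input $(a,g(a)+tz)$. Its column $j$ is the classifier $(j,\,a\mapsto g(a)[j])$. The scores of this input under this classifier are $tz[j]$, so the entry $F(a,z;j)$ lies in $K(z[j])\setminus\{0\}$.

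A \emph{test} is a statement about $z$ of one of the two forms
\begin{align}
\|F(a,z;j)\|\,\|F(a',z';l)\|&>c\,\|F(a,z;l)\|\,\|F(a',z';j)\|,\label{eq:test1}\\
\scap{v}{F(a,z;j)}&>0.\label{eq:test2}
\end{align}
Its parameters are $a\neq a'$, $z'$, $j$, $l$, a rational $c>0$ and $v\in\Q^\cS$. In \eqref{eq:test2} we set $l=j$. A \emph{requirement} consists of a test and two points $z,\tilde z$ with $z[j]=\tilde z[j]$ and $z[l]=\tilde z[l]$. It is \emph{met} if the test has the same truth value at $z$ and at $\tilde z$.

We claim that any finite list of requirements is met in some frame of some representation. For each requirement, choose affine maps $h,\tilde h$ with
\[
h(a)=z,\qquad\tilde h(a)=\tilde z,\qquad h(a')=\tilde h(a')=z'.
\]
Let $\mathcal H$ be the set of all these maps, and $D=(r+1)^2+1$. To a line of $\mathcal H^M$ associate the frame whose $g$ is the sum of its fixed letters and whose $t$ is its number of moving positions. Color the line by the truth values, in this frame, of all listed tests at their two points. The number of colors depends only on the list. So we can first choose $M$ by the Graham--Rothschild theorem, and then take a representation of the finitely many inputs involved. We obtain $g^*$ and $t_1,\dots,t_D$ such that the frames
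\[
\Big(g^*+\sum_{i'\neq i}t_{i'}h_{i'},\ t_i\Big),\qquad i\leq D,\quad h_{i'}\in\mathcal H,
\]
all have the same color.

Suppose that in this color some listed test is true at $z$ and false at $\tilde z$; the other case is symmetric. For $I\subset\{1,\dots,D\}$ put
\[
g_I=g^*+\sum_{i\in I}t_ih+\sum_{i\notin I}t_i\tilde h,\qquad x_I=(a,g_I(a)),\qquad x'=(a',g_I(a')).
\]
The input $x'$ does not depend on $I$. Deleting the $i$-th term of $g_I$ gives one of the frames above, with $t=t_i$. In that frame $x'$ is the row $(a',z')$, and $x_I$ is the row $(a,z)$ if $i\in I$ and the row $(a,\tilde z)$ otherwise. The affine maps $h(\cdot)[j]$ and $\tilde h(\cdot)[j]$ agree at $a$ and $a'$, hence everywhere, and the same holds for $l$. So the columns $j$ and $l$ of that frame do not depend on $I$.

After squaring \eqref{eq:test1}, the test in that frame therefore reads $\scap{\Psi_i}{\Phi(x_I)}>0$. Here $\Phi$ is $\bar\phi\otimes\bar\phi$ or $\bar\phi$, and $\Psi_i$ does not depend on $I$. The test holds if and only if $i\in I$. By the choice of $D$, there is a relation $\sum_i\mu_i\Psi_i=0$ with some $\mu_i>0$. For $I=\{i:\mu_i>0\}$ we get $\sum_i\mu_i\scap{\Psi_i}{\Phi(x_I)}>0$, a contradiction. This proves the claim.

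\paragraph{Step 2: passing to the limit.}
Let $J=(r+1)\#\cS$. Keep the columns $0\leq j\leq J$, and the rows with $1\leq a\leq(J+1)^2+1$ and $z\in(\Z^q)^3$. There are countably many requirements. Step~1 gives a sequence of arrays $F_n$ in which each entry is eventually defined and each requirement is eventually met.

For each $n$, the $J+1$ matrices $\Theta_w$ of the columns satisfy a nontrivial linear relation, with coefficients $\mu_{n,j}$. Along a subsequence the signs of these coefficients are constant. Let $\cJ$ be their support, and put $f_{n,j}(a,z)=\mu_{n,j}F_n(a,z;j)\neq0$ for $j\in\cJ$. Then
\begin{equation}
\label{eq:circuit}
\sum_{j\in\cJ}f_{n,j}(a,z)=0 .
\end{equation}
By a diagonal extraction, all directions $f_{n,j}/\|f_{n,j}\|$ converge, and all ratios $\|f_{n,j}\|/\|f_{n,l}\|$ converge to limits $\rho_{jl}(a,z)\in[0,\infty]$. For any two distinct unit vectors, some rational linear form is positive on one and negative on the other. So, by the tests \eqref{eq:test2}, the limit direction of $f_{n,j}(a,z)$ depends on $z$ only through $z[j]$.

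Fix $j$ and $l$. We claim that, for all values of $a$ but at most one, $\rho_{jl}(a,z)$ depends on $z$ only through $(z[j],z[l])$. Suppose that this fails for both $a$ and $a'$, with witnesses
\[
\rho_{jl}(a,z)<\rho_{jl}(a,\tilde z),\qquad\rho_{jl}(a',z')<\rho_{jl}(a',\tilde z').
\]
Let $b_n$, $\tilde b_n$, $b'_n$ be the ratios $\|f_{n,j}\|/\|f_{n,l}\|$ at $(a,z)$, $(a,\tilde z)$, $(a',z')$. Exchanging the roles of $a$ and $a'$ if needed, $b_n/b'_n\to\beta\in[0,1]$ along a subsequence. Along it, $\liminf\tilde b_n/b'_n>\beta$. Indeed, if $\beta=0$ this holds because $\lim\tilde b_n>0$ and $\lim b'_n<\infty$, and if $\beta>0$ it holds because $\lim\tilde b_n/b_n>1$. Take a rational $c$ strictly between $\beta$ and this lower limit. The coefficients $\mu_{n,j}$ cancel in these quotients, so the test \eqref{eq:test1} is false at $z$ and true at $\tilde z$ for infinitely many $n$. This contradiction proves the claim.

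There are at most $(J+1)^2$ pairs $(j,l)$, so some value of $a$ is good for all of them. We fix it and drop it from the notation.

\paragraph{Step 3: the limits are finite.}
Set
\[
\theta=\max_{0\leq i<j\leq J}\frac{1+ij}{\sqrt{(1+i^2)(1+j^2)}}<1,\qquad R_0=\frac{J\sqrt q}{1-\theta}.
\]
Color each $z$ by an index $l\in\cJ$ such that $\rho_{jl}(z)\leq1$ for all $j\in\cJ$. Any index that maximizes $\|f_{n,l}(z)\|$ infinitely often will do. Apply Gallai's theorem to the set of polynomials $(T-i)v$ with $i\in\cJ$, $v\in\Z^q$ and $\|v\|\leq(J+1)R_0$. This gives $z^*$, $t$ and a color $l$. Consider the rows
\[
z=z^*+t(T-l)(v_0+Tv_1),\qquad v_0,v_1\in\Z^q.
\]
On them $z[l]$ is constant, and $z[j]=z^*[j]+t(j-l)(v_0+jv_1)$. By Step~2,
\[
f_{n,j}(z)/\|f_{n,l}(z)\|\longrightarrow\psi_j(v_0+jv_1)
\]
for some functions $\psi_j:\Z^q\to\R^\cS\cup\{\infty\}$, where $\psi_l$ is a constant unit vector. Taking $v_1=0$ shows that $\psi_j(v)$ is finite when $\|v\|\leq(J+1)R_0$.

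Suppose that some $\psi_j(v)$ is infinite, and choose such a pair $(j,v)$ minimizing $R=\|v\|/\sqrt{1+j^2}$. Then $R>R_0$. Let $v_1$ be an integer vector nearest to $jv/(1+j^2)$, and $v_0=v-jv_1$. For $i\neq j$, the vector $v_0+iv_1$ is within $J\sqrt q$ of $\frac{1+ij}{1+j^2}v$. Hence
\[
\frac{\|v_0+iv_1\|}{\sqrt{1+i^2}}\leq\theta R+J\sqrt q<R .
\]
So $\psi_i(v_0+iv_1)$ is finite for all $i\neq j$, and \eqref{eq:circuit} makes $\psi_j(v)$ finite too, a contradiction. All limits are therefore finite, and
\begin{equation}
\label{eq:ridge}
\sum_{j\in\cJ}\psi_j(v_0+jv_1)=0\qquad\text{for all }v_0,v_1\in\Z^q .
\end{equation}

\paragraph{Step 4: a polynomial appears.}
Since $\psi_l\neq0$, there is $j\neq l$ with $\psi_j(0)\neq0$. For $i\in\cJ\setminus\{j\}$ and $e\in J!\,\Z^q$, translating $(v_0,v_1)$ by $(-ie,e)/(j-i)$ fixes $v_0+iv_1$ and adds $e$ to $v_0+jv_1$. Apply to \eqref{eq:ridge} one such difference operator for each $i$, with arbitrary steps $e$. Only the term $j$ survives. So all differences of $\psi_j$ of order $\#\cJ-1$ with steps in $J!\,\Z^q$ vanish, and $\psi_j$ coincides on $J!\,\Z^q$ with a nonzero polynomial.

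Up to a global sign, $\psi_j(v)\in K(z^*[j]+t(j-l)v)$, because the cones are closed. After an affine change of variable, we have a nonzero polynomial $P:\R^q\to\R^\cS$ with $P(u)\in K(u)$ for all $u$ in a translate of a full-rank lattice.

Take an integer $B>\max(1,\deg P)$. The numbers $\sum_i\alpha_iB^i$ are distinct over the monomials of $P$; let $p\,u^\alpha$, with $p\neq0$, be the term for which it is largest. Given $\sigma$, evaluate $P$ at points of the lattice translate with $u_i=\sigma_i\Lambda^{B^i}+O(1)$, and let $\Lambda\to\infty$. The winning label is eventually $y(\sigma)$, and $P(u)/|u^\alpha|\to\sigma^\alpha p$. Hence $\sigma^\alpha p\in K_{y(\sigma)}$ for every $\sigma$, which contradicts Lemma~\ref{lem:parity}. \qed

\subsection{Proof of Theorem~\ref{thm:margin}}
\label{app:margin}

Part (b) follows from Proposition~\ref{prop:upper}(b), since there are at most $(e(d+D)/D)^D$ monomials of degree at most $D$, and $k\leq d$.

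In what follows, $C$ denotes constants that depend only on $\tau$ and $\delta$ and may change from line to line. Let $x$ be a standard Gaussian vector in $\R^d$. Let $W$ be an independent, uniformly random $d\times q$ matrix with orthonormal columns. Then $u=W^\top x$ is a standard Gaussian vector in $\R^q$.

\begin{lemma}[Energy bound]
\label{lem:energy}
For every integer $n$ with $m\leq n\leq d/32$, there is $\Gamma\in[e^{-Cn},1/(4m^2)]$ with the following property. Let $F(x,W)=\Theta_W\chi(x)\in\R^\cS$, where $\chi$ takes values in the unit ball of a Hilbert space, $\|\Theta_W\|\leq1$, and both are measurable with finitely many values. If $F(x,W)\in K_y$ whenever $y$ wins by at least $\Gamma$ at $u=W^\top x$, then
\[
\E\|F\|^2\leq(Cn/d)^{n/8}.
\]
\end{lemma}

\begin{proof}
Put $\epsilon=(n/d)^{n/8}$ and $G=(F,(F_S^2)_{S\in\cS})$. We will show that $\|\E G\|\leq C^n\epsilon$. Define the closed convex cones
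\[
K'_y=\{(p,p'):\ p\in K_y,\ 0\leq p'_S\leq A\,s_y(p)\text{ for all }S\ni y\}.
\]
By \eqref{eq:pointed} and $|F_S|\leq1$, $F\in K_y$ implies $G\in K'_y$. Lemma~\ref{lem:parity} also holds for these cones, since $p=0$ then forces $p'=0$. It involves $\alpha$ only through its parities. By compactness there is therefore $\kappa>0$ such that
\begin{equation}
\label{eq:robust}
\max_\sigma\dist(\sigma^\alpha v,K'_{y(\sigma)})\geq\kappa\|v\|\qquad\text{for all }v\text{ and }\alpha.
\end{equation}
Fix a constant $\lambda\geq2$ with $\sum_{\beta\in\Z^q\setminus\{0\}}\lambda^{-\|\beta\|^2/2}\leq\kappa/2$, and set $\Gamma=\lambda^{-4nq}/(4m^2n)$.

\emph{Hermite coefficients.} Expand $P(u)=\E[G\mid u]=\sum_\alpha c_\alpha H_\alpha(u)$ in orthonormal Hermite polynomials. Each coordinate of $G$ has the form $\scap{\xi(x)}{\zeta(W)}$ with both vectors of norm at most one; for $F_S^2$, use tensor squares. Let $W'$ be an independent copy of $W$, and $t=\|W^\top W'\|^2$. By the Cauchy--Schwarz inequality in $x$, the square of each coordinate of $c_\alpha$ is at most
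\[
\E_{W,W'}\big|\E_x[H_\alpha(W^\top x)H_\alpha(W'^\top x)]\big|\leq\E[t^{|\alpha|/2}].
\]
The last step holds because the correlation between Hermite polynomials of degree $j$ is given by the $j$-th tensor power of the cross-covariance $W^\top W'$.

We have $1-t\geq\det(\mathrm{Id}-W'^\top WW^\top W')$. This determinant has Wilks' distribution: it is a product of $q$ independent Beta variables with parameters $((d-q-i+1)/2,\,q/2)$, $1\leq i\leq q$ \cite[Section 8.4]{Anderson2003}. Since $d\geq32m$, the formula for Beta moments gives $\E[(1-t)^{-d/4}]\leq C$.

On $[0,1]$ we have $t^b(1-t)^a\leq\min\{(b/a)^b,(a/b)^a\}$. For $j\geq n$, using $4n\leq d/8$,
\[
t^{j/2}(1-t)^{d/4}\leq t^{n/4}(1-t)^{d/8}\cdot t^{j/4}(1-t)^{4n}\leq(2n/d)^{n/4}(16n/j)^{4n}.
\]
Hence
\begin{equation}
\label{eq:coef}
\|c_\alpha\|\leq C^n\epsilon\,(n/|\alpha|)^{2n}\qquad\text{for }|\alpha|\geq n .
\end{equation}

\emph{Smoothness.} We have $\partial^\beta H_\alpha=(\beta!\binom\alpha\beta)^{1/2}H_{\alpha-\beta}$, and $|H_\alpha(u)|\leq e^{\|u\|^2/4}$ \cite{Indritz1961}. For $j=|\alpha|\geq n$ and $|\beta|\leq2n$, we also have $\binom\alpha\beta\leq\binom j{|\beta|}\leq e^n(j/n)^{2n}$. Finally, $\sum_{j\geq n}(j+1)^{q-1}(n/j)^n\leq C^n$ because $n\geq q+1$. By \eqref{eq:coef}, the tail $P_+=\sum_{|\alpha|\geq n}c_\alpha H_\alpha$ thus converges locally uniformly with its derivatives up to order $2n$, and
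\begin{equation}
\label{eq:tail}
\|\partial^\beta P_+(u)\|\leq C^n\epsilon\sqrt{\beta!}\qquad\text{for }|\beta|\leq2n,\ \|u\|_\infty\leq1 .
\end{equation}
The rest, $P_-=P-P_+$, is a polynomial of degree less than $n$. So the Taylor coefficients $v_\beta$ of $P$ at the origin satisfy
\begin{equation}
\label{eq:taylor}
\Big\|P(u)-\sum_{|\beta|<2n}v_\beta u^\beta\Big\|\leq C^n\epsilon\,\|u\|_\infty^{2n}\qquad\text{for }\|u\|_\infty\leq1 .
\end{equation}
By convexity of the cones and continuity of $P$, we have $P(u)\in K'_y$ wherever $y$ wins by more than $\Gamma$.

\emph{The Taylor coefficients are small.} Let $\varrho=\lambda^{-2nq}/n$, and $\rho_i=\varrho\lambda^{2n(i-m-1)}$ for $2\leq i\leq m$. For $|\beta|<2n$ put $a_\beta=v_\beta\rho^\beta\lambda^{\|\beta\|^2/2}$, and let $\alpha$ maximize $\|a_\alpha\|$. Given $\sigma$, consider the point $u_i=\sigma_i\rho_i\lambda^{\alpha_i}$. It satisfies $|u_{i+1}|\geq2|u_i|$ and $\Gamma<\rho_2\leq|u_i|\leq\varrho$. So $y(\sigma)$ wins at $u$ by more than $\Gamma$. Moreover,
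\[
\lambda^{-\|\alpha\|^2/2}\sum_{|\beta|<2n}v_\beta u^\beta=\sum_{|\beta|<2n}\sigma^\beta a_\beta\,\lambda^{-\|\alpha-\beta\|^2/2}.
\]
By the choice of $\alpha$ and $\lambda$, the right side is within $\kappa\|a_\alpha\|/2$ of $\sigma^\alpha a_\alpha$. By \eqref{eq:taylor}, the left side is within $C^n\epsilon\varrho^{2n}$ of $K'_{y(\sigma)}$. This holds for every $\sigma$, so \eqref{eq:robust} gives $\|a_\alpha\|\leq C^n\epsilon\varrho^{2n}$. For $|\beta|<n$ we have $\rho^\beta\geq(\varrho\lambda^{-2nq})^n$, and therefore
\[
\|v_\beta\|\leq\|a_\alpha\|/\rho^\beta\leq C^n\epsilon\,(\varrho\lambda^{2nq})^n=C^n\epsilon\,n^{-n}\leq C^n\epsilon/\sqrt{\beta!}.
\]

\emph{Conclusion.} The coefficient of $u^\beta$ in $P_-$ is $v_\beta-\partial^\beta P_+(0)/\beta!$. By the last bound and \eqref{eq:tail}, its norm is at most $C^n\epsilon/\sqrt{\beta!}$. There are at most $n^q$ such coefficients, and $|\E[u^\beta]|\leq\sqrt{\beta!}$. Hence $\|\E G\|=\|\E P_-(u)\|\leq C^n\epsilon$.
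\end{proof}

\paragraph{Discretization.}
Take $n=\lfloor c_0k\rfloor$, with $c_0$ a small constant, and let $\Gamma$ be given by Lemma~\ref{lem:energy}. Since $\log d\leq k\leq d$, we can choose $c_0$ and then $d_0$ so that
\[
m\leq n\leq d/32,\qquad\Gamma/(4\sqrt d)\geq\gamma,\qquad(Cn/d)^{n/8}\leq N^{-c_0/16}.
\]
Cut $\R^d$ into boxes of equal Gaussian measure using quantiles of each coordinate, and keep the boxes contained in the ball of radius $2\sqrt d$. This ball has measure at least $3/4$. For a fine enough grid, the kept boxes have diameter at most $\Gamma/4$, total measure at least $1/2$, and there are more than $N+1$ of them. Choose a point $x_B$ in each kept box $B$, and set $\tilde x_B=x_B/(2\sqrt d)\in\X$.

Let $\X_W$ be the set of points $\tilde x_B$ such that some label wins by at least $\Gamma/2$ at $W^\top x_B$. The linear classifier with weights $(0,W)$ has margin $\gamma$ on $\X_W$. If $x\in B$ and $y$ wins by at least $\Gamma$ at $W^\top x$, then $\tilde x_B$ belongs to $\X_W$ and has label $y$. There are finitely many labelled sets $\X_W$, and they depend measurably on $W$.

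\paragraph{Proof of (a).}
Suppose that $\phi:\X\to\R^r$, with $r\leq N$, has no blind spot in $\cN(\gamma)$. For each labelled set $\X_W$, Lemma~\ref{lem:dual} gives a matrix $\Theta_W\neq0$; if $\X_W$ is empty, take any nonzero matrix. The left sides of \eqref{eq:strict} stay positive under a small perturbation of the vectors $\bar\phi(\tilde x_B)\in\R^{r+1}$. So we may assume that any $r+1$ of these vectors are linearly independent.

For such a family, Forster's theorem \cite{Forster2002} gives an invertible matrix $M$ such that the unit vectors $\chi_B=M\bar\phi(\tilde x_B)/\|M\bar\phi(\tilde x_B)\|$ have average outer product $\mathrm{Id}/(r+1)$. Let $\chi$ equal $\chi_B$ on $B$ and $0$ outside the kept boxes. Replace $\Theta_W$ by $\Theta_WM^{-1}$, scaled to have Hilbert--Schmidt norm one. Positive rescalings preserve the cones, so Lemma~\ref{lem:energy} applies. For each $W$, the average of $\|F\|^2$ over the kept boxes is $1/(r+1)$. Hence
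\[
\frac1{2(r+1)}\leq\E\|F\|^2\leq N^{-c_0/16}.
\]
For $c$ small and $d_0$ large, this gives $r>N^c$.

\paragraph{Proof of (c).}
Let $t$ be the least value given by Lemma~\ref{lem:dual} over the nonempty sets $\X_W$, attained at some $\nu\in\cN(\gamma)$. If $t>0$, apply Lemma~\ref{lem:energy} with $\chi=\bar\phi(\tilde x_B)/\sqrt2$ on $B$ and $\chi=0$ elsewhere. For the matrices, take those of Lemma~\ref{lem:dual} divided by $1+\sqrt{\#\cS}$, and $0$ if $\X_W$ is empty.

The probability that two scores at $u$ are within $\Gamma$ of each other is at most $m^2\Gamma\leq1/4$. So $\|F\|\geq t/C$ with probability at least $1/4$, and $t\leq CN^{-c_0/32}$. This bound is trivial if $t=0$. Under $\nu$ we have $\|\E[\one_S]-\pi\|\leq t$ and $\|\Cov(\one_S,\phi(X))\|_{\mathrm{HS}}\leq2t$. Together with \eqref{eq:miss}, this proves (c) for $c$ small and $d_0$ large. \qed

\subsection{Exact convex programs}
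\label{app:exact}

For a given number of features, the proofs of Theorems~\ref{thm:fixed} and~\ref{thm:margin}(a) show that the case $t=0$ of Lemma~\ref{lem:dual} occurs within a finite list of inputs and classifiers that does not depend on $\phi$. Add the constant classifiers to this list, and consider an exact program in $\R^r$.

For each listed $x$ and each $S\in\cS$, let $Z_{x,S}$ be the convex hull of the parameters $\theta_f$ of the listed classifiers that have margin $\gamma$ at $x$ and satisfy $f(x)\in S$. The loss of $(x,S)$ vanishes on $Z_{x,S}$. No label belongs to all sets of $\cS$, so the polytopes $(Z_{x,S})_{S\in\cS}$ have no common point. Separating their product from the diagonal gives affine forms $a_{x,S}$ on $\R^r$ with $\sum_Sa_{x,S}=0$ and $a_{x,S}>0$ on $Z_{x,S}$.

Let $\phi(x)$ list the $(r+1)\#\cS$ coefficients of these forms. On any problem built from the list, $\E[a_{X,S}(\theta_{f^*})/\pi_S]>0$. In the case $t=0$, this expectation would equal $\E[\sum_{S'\in\cS}a_{X,S'}(\theta_{f^*})]=0$. So that case never occurs for $\phi$, and the lower bounds apply to $(r+1)\#\cS$. \qed

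\end{document}
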